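\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Tnull}{\mathring{T}}
\newcommand{\Tail}{\mathrm{P}}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rema}[prop]{Remark}

\title{A short proof of asymptotic uniformity in\\ empirical partially Bayes two sample testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When many pairs of normal means are compared under unequal variances, one can learn the distribution of the nuisance parameters across tests and use it to compute p-values. Ling, Hong and Ignatiadis proposed two such methods, based on the nonparametric maximum likelihood estimator (NPMLE) of the distribution of the variance ratios or of the variance pairs. For iid nuisance parameters bounded away from zero and infinity, and a fixed number (at least three) of replicates per sample, they proved that null p-values become uniform as the number of independent tests grows. We give one short proof for both methods. Its main step compares the NPMLE with a one-sided kernel density estimate through Pinsker's inequality, and needs no covering or compactification of the set of priors. The proof requires only two replicates per sample and iid log nuisance parameters with a finite third moment. For fixed nuisance parameters bounded away from zero and infinity, it shows that both methods yield asymptotic compound p-values.
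\end{abstract}

\section{Introduction}
\label{sec:intro}

We want to explain, as simply as possible, why sharing information across many Behrens-Fisher problems calibrates each of them. In each of $n$ independent problems, two normal samples with unknown and possibly different variances are tested for equality of means. The number of problems is large, as it is when each one corresponds to a gene, but the samples are too small for any single variance to be estimated well.

\citet{LHI} introduce two methods for this setting. Variance-Ratio Empirical Partially Bayes (VREPB) puts a prior on the ratio of the two variances, and Dual-Variance Empirical Partially Bayes (DVEPB) puts a prior on the pair. Each estimates its prior by the nonparametric maximum likelihood estimator (NPMLE) and plugs the estimate into a conditional tail area. Their main result (Theorems 6 and 13 there) is that null p-values are asymptotically uniform as $n\to\infty$, even conditionally on all the statistics used to fit the prior. It assumes at least three replicates per sample and iid nuisance parameters that are bounded away from zero and infinity.

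Their proof is carried out once for each method and has two long parts. The first obtains consistency of the NPMLE from its first-order optimality condition, by extracting vague limits that might lose mass and identifying them through a limit theorem for density ratios. The second passes from priors to p-values by way of derivative bounds, the Arzel\`a-Ascoli theorem and tail estimates for the test statistics.

Here we treat the two methods together. On the logarithmic scale both are location mixtures (Lemma~\ref{lemm:model}), and three observations then suffice.
\begin{enumerate}
\item The conditional distance of a null p-value from uniformity is \emph{equal} to the sup-distance between the fitted and the true tail area (Proposition~\ref{prop:identity}).
\item Whatever the prior, the marginal density cannot drop much under a small shift to the left. We may therefore smear each observation to the left at almost no cost in likelihood. Pinsker's inequality then shows that every marginal density that fits as well as the truth is close to one and the same kernel density estimate, and hence to the truth (Proposition~\ref{prop:npmle}).
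\item The tail area depends continuously on the marginal density, because the Gamma function has no zeros (Proposition~\ref{prop:continuity}).
\end{enumerate}
The second observation is the main simplification. It reduces a statement about all priors to the expectation of one random variable, which does not involve the NPMLE. It also applies unchanged to observations that are independent but not identically distributed.

We obtain asymptotic uniformity in the same conditional form as \citet{LHI} (Theorem~\ref{theo:uniform}), under weaker assumptions: two replicates per sample are enough, and the iid log nuisance parameters need only have a finite third moment. When the nuisance parameters are fixed and bounded away from zero and infinity, the same three observations give their compound guarantee for VREPB and its analogue for DVEPB (Theorem~\ref{theo:compound}). The proofs, in Supplements~\ref{supp:model} and~\ref{supp:proofs}, quote no result about mixtures or empirical processes. Section~\ref{sec:related} discusses the origins of the ideas.

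\section{Statistical setting}
\label{sec:setting}

There are $n$ independent units. Unit $i$ consists of two independent samples, of size $K_A$ from $\mathrm N(\mu_{iA},\sigma_{iA}^2)$ and of size $K_B$ from $\mathrm N(\mu_{iB},\sigma_{iB}^2)$. Throughout, $K_A,K_B\ge2$ do not change with $n$, and we put $\nu_A:=K_A-1$, $\nu_B:=K_B-1$ and $\nu:=\nu_A+\nu_B$. The means are arbitrary constants, and $\mathcal H_0:=\{i\le n:\mu_{iA}=\mu_{iB}\}$ is the set of nulls. Writing hats for sample means and sample variances, the Behrens-Fisher statistic and its centered version are
\[
T_i:=\frac{\hat\mu_{iA}-\hat\mu_{iB}}{(\hat\sigma_{iA}^2/K_A+\hat\sigma_{iB}^2/K_B)^{1/2}},
\qquad
\Tnull_i:=\frac{(\hat\mu_{iA}-\hat\mu_{iB})-(\mu_{iA}-\mu_{iB})}{(\hat\sigma_{iA}^2/K_A+\hat\sigma_{iB}^2/K_B)^{1/2}}.
\]
They agree for $i\in\mathcal H_0$.

Each method singles out a nuisance parameter $\theta_i\in\RR^d$ and its sample version $X_i\in\RR^d$:
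\begin{equation}
\label{eq:methods}
\begin{aligned}
&\text{VREPB } (d=1): & \theta_i&:=\log(\sigma_{iA}^2/\sigma_{iB}^2), & X_i&:=\log(\hat\sigma_{iA}^2/\hat\sigma_{iB}^2);\\
&\text{DVEPB } (d=2): & \theta_i&:=(\log\sigma_{iA}^2,\log\sigma_{iB}^2), & X_i&:=(\log\hat\sigma_{iA}^2,\log\hat\sigma_{iB}^2).
\end{aligned}
\end{equation}
\emph{Every statement below holds for both rows of~\eqref{eq:methods}.} \citet{LHI} work without logarithms. This makes no difference to the p-values, since the logarithm is a bijection whose Jacobian enters the likelihood as a factor free of the prior. We write $\bX:=(X_1,\ldots,X_n)$, and a prior is any probability distribution on $\RR^d$.

\section{Known nuisance parameters and the logarithmic scale}
\label{sec:known}

The following lemma contains all that we use about normal samples. Its proof, a direct computation, is in Supplement~\ref{supp:model}. For VREPB, the factorization of $\Tnull_i$ is that of \citet{SprottFarewell}.

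\begin{lemm}
\label{lemm:model}
There is a positive continuous function $\phi$ on $\RR^d\times\RR^d$ such that
\begin{equation}
\label{eq:model}
X_i=\theta_i+\varepsilon_i,\qquad \Tnull_i=\phi(X_i,\theta_i)\,W_i,
\end{equation}
where $\varepsilon_1,W_1,\ldots,\varepsilon_n,W_n$ are independent of each other and of $(\theta_1,\ldots,\theta_n)$. Here $W_i\sim t_\nu$ for VREPB and $W_i\sim\mathrm N(0,1)$ for DVEPB. The $\varepsilon_i$ have a common density $k$, and:
\begin{enumerate}
\item[(a)] $k$ is positive, bounded and continuous, and has finite moments of all orders;
\item[(b)] $k(x+hu)\le e^{\nu h/2}\,k(x)$ for all $x\in\RR^d$, $h>0$ and $u\in[0,1]^d$;
\item[(c)] the characteristic function of $k$ has no zeros.
\end{enumerate}
\end{lemm}

Let $S(w):=\PP[|W_i|\ge w]$. If $\theta_i$ were known, then by~\eqref{eq:model}, $S(|T_i|/\phi(X_i,\theta_i))$ would be an exact p-value given $X_i$. It is the p-value of a pooled t-test for VREPB and of a z-test for DVEPB.

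\section{Variance ratio and dual variance empirical partially Bayes}
\label{sec:epb}

\subsection{Oracle tail areas and calibration}

Suppose that the $\theta_i$ are iid from a prior $G$, which we indicate by writing $\PP_G$ and $\EE_G$. Then $X_i$ has the positive, bounded and continuous density
\[
f_G(x):=\int k(x-\theta)\dd G(\theta).
\]
By~\eqref{eq:model} and Bayes' rule, the probability that $|\Tnull_i|\ge|t|$ given $X_i=x$ is
\begin{equation}
\label{eq:tail}
\Tail(t,x;G):=\frac{1}{f_G(x)}\int S\!\left(\frac{|t|}{\phi(x,\theta)}\right)k(x-\theta)\dd G(\theta).
\end{equation}
For all $x$ and $G$, this function of $t\ge0$ is continuous and decreases strictly from $1$ to $0$, because $S$ does. The oracle p-value $\Tail(T_i,X_i;G)$ goes back to \citet{Brown}; see also \citet{BayarriBerger}. We measure the effect of using another prior $G'$ by
\[
\Delta(x;G',G):=\sup_{t\ge0}\big|\Tail(t,x;G')-\Tail(t,x;G)\big|.
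\]
This is exactly the resulting loss of calibration; see Supplement~\ref{proof:identity} for the proof.

\begin{prop}
\label{prop:identity}
Let the $\theta_i$ be iid from $G$, and let $G'$ be a prior that depends on the data only through $\bX$. Then for $i\in\mathcal H_0$, almost surely,
\[
\sup_{\alpha\in[0,1]}\Big|\PP_G\big[\Tail(T_i,X_i;G')\le\alpha\mid\bX\big]-\alpha\Big|=\Delta(X_i;G',G).
\]
In particular, the oracle p-value of a null unit is uniform.
\end{prop}

\subsection{Implementation with the NPMLE}

The empirical partially Bayes p-values of \citet{LHI} are
\begin{equation}
\label{eq:npmle}
P_i:=\Tail(T_i,X_i;\hat G),\qquad
\hat G\in\operatorname*{argmax}_{G'}\ \sum_{j=1}^n\log f_{G'}(X_j),
\end{equation}
where $G'$ ranges over all priors. Maximizers exist (Remark~\ref{rema:existence}), and $\hat G$ may be any of them, chosen as a measurable function of $\bX$. We use only that $\hat G$ has at least the likelihood of the true prior.

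Define
\[
\rho(G',G):=\|f_{G'}-f_G\|_1=\int|f_{G'}-f_G|,\qquad J(G):=\int\sqrt{f_G}.
\]
Since $d\le2$, the Cauchy-Schwarz inequality and Lemma~\ref{lemm:model}(a) give
\begin{equation}
\label{eq:J}
J(G)^2\le\int\frac{\dd x}{(1+\|x\|)^3}\int(1+\|x\|)^3f_G(x)\dd x\le C\Big(1+\int\|\theta\|^3\dd G(\theta)\Big),
\end{equation}
with $C$ depending only on $\nu_A,\nu_B$. The next bound is the core of the paper. We prove it in Supplement~\ref{proof:npmle}.

\begin{prop}
\label{prop:npmle}
Suppose either that the $\theta_i$ are iid from $G$, or that they are fixed and $G=n^{-1}\sum_{i=1}^n\delta_{\theta_i}$. Then for every $n$,
\[
\EE\big[\rho(\hat G,G)^2\big]\le\big(4\nu+16J(G)\big)\,n^{-1/(d+2)}.
\]
\end{prop}

To pass from marginal densities to tail areas we use a deterministic fact, proved in Supplement~\ref{proof:continuity}.

\begin{prop}
\label{prop:continuity}
Let $G_m,G$ be priors with $\rho(G_m,G)\to0$, and let $x_m\to x$ in $\RR^d$. Then $G_m\to G$ weakly, and $\Tail(t,x_m;G_m)\to\Tail(t,x;G)$ uniformly in $t$.
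\end{prop}

Together, the last two propositions show that the fitted tail areas approach the oracle ones. Because the convergence is uniform in $t$, the distribution of $T_i$ plays no role, and non-null units are covered too.

\begin{theo}
\label{theo:oracle}
Let $K_A,K_B\ge2$, and let the $\theta_i$ be iid from a fixed prior $G$ with $\int\|\theta\|^3\dd G(\theta)<\infty$. Then, as $n\to\infty$,
\[
\max_{1\le i\le n}\EE_G\big[|P_i-\Tail(T_i,X_i;G)|\big]\le\max_{1\le i\le n}\EE_G\big[\Delta(X_i;\hat G,G)\big]\longrightarrow0.
\]
\end{theo}

Proposition~\ref{prop:identity} turns this into the main theorem. Both theorems are proved in Supplement~\ref{proof:main}.

\begin{theo}[Asymptotic uniformity]
\label{theo:uniform}
Under the conditions of Theorem~\ref{theo:oracle}, the VREPB p-values and the DVEPB p-values satisfy
\[
\lim_{n\to\infty}\ \max_{i\in\mathcal H_0}\ \EE_G\Big[\sup_{\alpha\in[0,1]}\big|\PP_G[P_i\le\alpha\mid X_1,\ldots,X_n]-\alpha\big|\Big]=0,
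\]
and therefore also
\[
\lim_{n\to\infty}\ \max_{i\in\mathcal H_0}\ \sup_{\alpha\in[0,1]}\big|\PP_G[P_i\le\alpha]-\alpha\big|=0.
\]
\end{theo}

In our notation, \citet{LHI} assume that $K_A,K_B\ge3$ and that $G$ has compact support. Thus Theorem~\ref{theo:uniform} contains their Theorems 6 and 13, and Theorem~\ref{theo:oracle} contains their Theorems 5 and 12. The moment condition also admits the F-distributed variance ratios and folded normal variances of their simulations.

\subsection{Fixed nuisance parameters: asymptotic compound p-values}

If the nuisance parameters are not random, one asks for validity on average over units \citep{Armstrong,IWR}. Proposition~\ref{prop:npmle} already covers this case, so the NPMLE needs no further analysis. The following theorem is proved in Supplement~\ref{proof:compound}.

\begin{theo}[Asymptotic compound p-values]
\label{theo:compound}
Let $K_A,K_B\ge2$, and let $\theta_1,\ldots,\theta_n$ be fixed points of a compact subset of $\RR^d$ that does not depend on $n$. Then the VREPB p-values and the DVEPB p-values satisfy
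\[
\limsup_{n\to\infty}\ \frac1n\sum_{i\in\mathcal H_0}\PP[P_i\le\alpha]\le\alpha\quad\text{for all }\alpha\in(0,1).
\]
\end{theo}

For VREPB with $K_A,K_B\ge3$, this is Theorem 7 of \citet{LHI}, who do not state a version for DVEPB.

\section{Further related work}
\label{sec:related}

The methods, the form of the guarantees, and the plan of comparing plug-in with oracle p-values are those of \citet{LHI}, who build on \citet{IgnatiadisSen}. For related testing problems, \citet{IgnatiadisSen} and \citet{NLI} obtain nearly parametric rates for the p-values from Hellinger bounds and Eddington-Tweedie formulas, and deduce asymptotic control of the false discovery rate. We prove neither a rate for the p-values nor such control, and we do not claim that the exponent in Proposition~\ref{prop:npmle} is sharp. Other routes to calibration use a hierarchical prior \citep{IgnatiadisMa} or group invariance \citep{IgnatiadisRoquain}; these lead to different p-values.

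Consistency of the NPMLE is classical. \citet{LHI} follow \citet{Jewell}. Alternatives are the arguments of \citet{KW} and \citet{Pfanzagl}, streamlined by \citet{Chen}. The latter two enlarge the set of priors to a compact space of subprobability measures, cover the complement of a neighborhood of the truth by finitely many balls, and apply a law of large numbers to an envelope of the likelihood on each ball. Pfanzagl's argument applies to more kernels than ours and needs no moment condition. These proofs are written for iid data and give no rate. Finite sample bounds, including those for fixed parameters, usually rest on metric entropy; see \citet{HMQ} for a recent account. In Proposition~\ref{prop:npmle}, Lemma~\ref{lemm:model}(b) takes the place of all these devices.

The closest precedent for our argument comes from mixtures of discrete distributions. There the NPMLE minimizes the Kullback-Leibler divergence from the empirical frequencies, so the fitted and the true distribution can both be compared with those frequencies; see \citet{Vinayak}, \citet{JPW} and \citet{LimHan}. For continuous data that divergence is infinite. Our contribution is to observe that one-sided smoothing restores the argument for the F and chi-squared kernels. The remaining ingredients are familiar. The use of a nonvanishing characteristic function is the identifiability argument of \citet{Teicher}, Proposition~\ref{prop:identity} is a form of the probability integral transform, and treating the empirical distribution of fixed parameters as a prior is due to \citet{Robbins}.

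\newpage
\appendix
\setcounter{equation}{0}
\setcounter{prop}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theprop}{S\arabic{prop}}
\def\theHequation{S.\arabic{equation}}
\def\theHprop{S.\arabic{prop}}

\section{Formulas for the model: proof of Lemma~\ref{lemm:model}}
\label{supp:model}

\begin{proof}
The units are independent, so consider one of them and drop the index $i$. Whatever the variances, the variables
\[
Z:=\frac{(\hat\mu_A-\hat\mu_B)-(\mu_A-\mu_B)}{(\sigma_A^2/K_A+\sigma_B^2/K_B)^{1/2}},\qquad
V_A:=\frac{\nu_A\hat\sigma_A^2}{\sigma_A^2},\qquad
V_B:=\frac{\nu_B\hat\sigma_B^2}{\sigma_B^2}
\]
are independent with laws $\mathrm N(0,1)$, $\chi^2_{\nu_A}$ and $\chi^2_{\nu_B}$. Put $\xi_A:=\log(V_A/\nu_A)$, $\xi_B:=\log(V_B/\nu_B)$, $a:=\nu_A/2$ and $b:=\nu_B/2$.

For DVEPB, label the two coordinates by $A$ and $B$. Then~\eqref{eq:model} holds with $\varepsilon=(\xi_A,\xi_B)$, $W=Z$ and
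\[
\phi(x,\theta)^2=\frac{e^{\theta_A}/K_A+e^{\theta_B}/K_B}{e^{x_A}/K_A+e^{x_B}/K_B},\qquad
k(x)\propto e^{ax_A+bx_B}\exp(-ae^{x_A}-be^{x_B}).
\]

For VREPB, take $\varepsilon=\xi_A-\xi_B$ and $W=Z/\{(V_A+V_B)/\nu\}^{1/2}\sim t_\nu$. These are independent, because the sum of two independent chi-squared variables is independent of their ratio. Since $V_A+V_B=(\nu_Ae^{\varepsilon}+\nu_B)\,\hat\sigma_B^2/\sigma_B^2$, we get~\eqref{eq:model} with
\[
\phi(x,\theta)^2=\frac{\nu_Ae^{x-\theta}+\nu_B}{\nu}\cdot\frac{e^{\theta}/K_A+1/K_B}{e^{x}/K_A+1/K_B},\qquad
k(x)\propto e^{ax}(b+ae^x)^{-a-b}.
\]

Both densities are positive and continuous with exponentially decaying tails, which gives (a). In each formula for $k$, replacing $x$ by $x+hu$ multiplies the first factor by at most $e^{(a+b)h}=e^{\nu h/2}$ and does not increase the second, which gives (b). Finally, $\EE[e^{\mathrm is\xi_A}]=a^{-\mathrm is}\,\Gamma(a+\mathrm is)/\Gamma(a)\ne0$ for real $s$, and likewise for $\xi_B$. Independence of $\xi_A$ and $\xi_B$ gives (c).
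\end{proof}

\section{Proofs for Section~\ref{sec:epb}}
\label{supp:proofs}

Besides the elementary rules for weak convergence, we use three textbook facts. \emph{Pinsker's inequality:} $\frac12\|q-f\|_1^2\le\int q\log(q/f)$ for probability densities $q$ and $f$. \emph{L\'evy's continuity theorem:} probability distributions on $\RR^d$ converge weakly to a probability distribution $G$ if their characteristic functions converge pointwise to that of $G$. \emph{P\'olya's theorem:} distribution functions on $\RR$ that converge pointwise to a continuous distribution function converge uniformly.

\subsection{Proof of Proposition~\ref{prop:identity}}
\label{proof:identity}

\begin{proof}
Condition on $\bX$, which fixes $G'$. As the units are independent and $T_i=\Tnull_i$, the conditional survival function of $|T_i|$ is $\Tail(\cdot,X_i;G)$. The map $t\mapsto\alpha=\Tail(t,X_i;G')$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$, and $\Tail(T_i,X_i;G')\le\alpha$ holds exactly when $|T_i|\ge t$. Hence
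\[
\PP_G\big[\Tail(T_i,X_i;G')\le\alpha\mid\bX\big]-\alpha=\Tail(t,X_i;G)-\Tail(t,X_i;G').
\]
At $\alpha=0$ the left side vanishes. Take absolute values and suprema.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:npmle}}
\label{proof:npmle}

\begin{proof}
Let $h>0$. Draw $I$ uniformly from $\{1,\ldots,n\}$ and $U$ uniformly from $[0,1]^d$, independently of each other and of the data. In both cases of the proposition, the $X_j$ are independent and $X_I$ has density $f_G$. Given $\bX$, the point $Y:=X_I-hU$ has density
\[
q(y):=\frac1{nh^d}\sum_{j=1}^n\mathbf 1\big\{X_j-y\in[0,h]^d\big\}.
\]

Let $G'$ be either $\hat G$ or $G$. Averaging Lemma~\ref{lemm:model}(b) over $G'$ gives $f_{G'}(X_I)\le e^{\nu h/2}f_{G'}(Y)$. Moreover, $\EE[\log f_{G'}(X_I)\mid\bX]$ is the average log-likelihood of $G'$, which is at least that of $G$. By Pinsker's inequality and these two facts,
\begin{equation}
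\label{eq:pinsker}
\frac12\|q-f_{G'}\|_1^2
\le\EE\Big[\log\frac{q(Y)}{f_{G'}(Y)}\,\Big|\,\bX\Big]
\le\frac{\nu h}2+\EE\Big[\log\frac{q(Y)}{f_G(X_I)}\,\Big|\,\bX\Big]=:R.
\end{equation}
All terms are finite, since $(nh^d)^{-1}\le q(Y)\le h^{-d}$ and the marginal densities are positive and continuous. So $f_{\hat G}$ and $f_G$ both lie within $L^1$ distance $\sqrt{2R}$ of $q$, and
\begin{equation}
\label{eq:8R}
\rho(\hat G,G)^2\le8R.
\end{equation}

It remains to bound $\EE[R]$. Separate the term $j=I$ by writing $q(Y)=(nh^d)^{-1}+Q$. Given $(I,X_I,U)$, the $X_j$ with $j\ne I$ keep their laws. Thus $\EE[Q\mid I,X_I,U]\le\bar q(Y)$, where $\bar q(y):=\EE[q(y)]$ is a probability density, and so
\[
\EE\Big[\frac{Q}{f_G(X_I)}\Big]\le\EE\Big[\int\bar q(x-hU)\dd x\Big]=1.
\]
For $r>0$ and $s\ge0$ we have $\log(r+s)\le2\sqrt{r+s}-2\le2\sqrt r+s-1$. Apply this with $r=\{nh^df_G(X_I)\}^{-1}$ and $s=Q/f_G(X_I)$. Since $\EE[f_G(X_I)^{-1/2}]=J(G)$, we obtain
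\[
\EE[R]\le\frac{\nu h}2+\frac{2J(G)}{\sqrt{nh^d}}.
\]
Choose $h=n^{-1/(d+2)}$, for which $(nh^d)^{-1/2}=h$, and use~\eqref{eq:8R}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:continuity}}
\label{proof:continuity}

\begin{proof}
Write $\psi$ for characteristic functions. As $f_G$ is the convolution of $k$ and $G$,
\[
|\psi_k(s)|\,|\psi_{G_m}(s)-\psi_G(s)|\le\rho(G_m,G)\longrightarrow0\quad\text{for all }s\in\RR^d.
\]
By Lemma~\ref{lemm:model}(c) and L\'evy's theorem, $G_m\to G$ weakly, and hence $\delta_{x_m}\otimes G_m\to\delta_x\otimes G$ weakly. For fixed $t$, the integrand in~\eqref{eq:tail} is bounded and continuous in $(x,\theta)$, and so is $k(x-\theta)$. Therefore the numerator and the positive denominator in~\eqref{eq:tail} converge, and $\Tail(t,x_m;G_m)\to\Tail(t,x;G)$. On $t\ge0$ these are survival functions with a continuous limit, so the convergence is uniform by P\'olya's theorem.
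\end{proof}

\subsection{Proof of Theorems~\ref{theo:oracle} and~\ref{theo:uniform}}
\label{proof:main}

\begin{proof}
For $\eta>0$, let $\omega_\eta(x):=\sup\{\Delta(x;G',G):\rho(G',G)\le\eta\}\in[0,1]$. This is a supremum of continuous functions of $x$, hence measurable. By Proposition~\ref{prop:continuity}, $\omega_\eta(x)\to0$ as $\eta\to0$ for every $x$. Splitting according to whether $\rho(\hat G,G)\le\eta$ and using Markov's inequality,
\[
\max_{1\le i\le n}\EE_G\big[\Delta(X_i;\hat G,G)\big]\le\int\omega_\eta(x)f_G(x)\dd x+\eta^{-2}\,\EE_G\big[\rho(\hat G,G)^2\big].
\]
The last term tends to $0$ as $n\to\infty$, by Proposition~\ref{prop:npmle} and~\eqref{eq:J}. The integral does not depend on $n$ and tends to $0$ as $\eta\to0$, by dominated convergence. This proves Theorem~\ref{theo:oracle}, whose first inequality holds by the definition of $\Delta$.

By Proposition~\ref{prop:identity} with $G'=\hat G$, the expectation in the first display of Theorem~\ref{theo:uniform} equals $\EE_G[\Delta(X_i;\hat G,G)]$, so that display follows. The second follows from the first by Jensen's inequality.
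\end{proof}

\subsection{Proof of Theorem~\ref{theo:compound}}
\label{proof:compound}

\begin{proof}
Let $G_n:=n^{-1}\sum_i\delta_{\theta_i}$, and let $I$ be an independent uniform index as before. Then
\begin{equation}
\label{eq:compound}
\frac1n\sum_{i\in\mathcal H_0}\PP[P_i\le\alpha]\le\PP\big[\Tail(\Tnull_I,X_I;\hat G)\le\alpha\big].
\end{equation}
The $G_n$ live on a fixed compact set, so it suffices to show that the right side tends to $\alpha$ along any subsequence on which $G_n$ converges weakly to a prior $G$.

Along such a subsequence $f_{G_n}\to f_G$ pointwise, so $\rho(G_n,G)\to0$ by Scheff\'e's lemma. By~\eqref{eq:J}, $J(G_n)$ is bounded, and Proposition~\ref{prop:npmle} then gives $\rho(\hat G,G)\to0$ in probability. The variables $\theta_I\sim G_n$, $\varepsilon_I$ and $W_I$ are independent, so by~\eqref{eq:model}, $(\Tnull_I,X_I)$ converges in law to the pair $(\Tnull,X)$ of a single unit with $\theta\sim G$. By Proposition~\ref{prop:continuity}, $\Tail$ is jointly continuous in its three arguments when priors carry the distance $\rho$. Slutsky's lemma and the continuous mapping theorem now show that $\Tail(\Tnull_I,X_I;\hat G)$ converges in law to $\Tail(\Tnull,X;G)$. This limit is uniform by Proposition~\ref{prop:identity}, so the right side of~\eqref{eq:compound} tends to $\alpha$.
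\end{proof}

\section{Further properties of the NPMLE~(\ref{eq:npmle})}

The first remark confirms that~\eqref{eq:npmle} is well defined. The second is not needed for our theorems; it recovers the almost sure statements in Propositions 4 and 11 of \citet{LHI}.

\begin{rema}[Existence]
\label{rema:existence}
In each coordinate, $k$ increases up to $0$ and decreases afterwards. Projecting a prior onto the smallest box containing $X_1,\ldots,X_n$ therefore lowers none of the values $f_{G'}(X_j)$. The priors on this box form a weakly compact set, on which the log-likelihood is continuous and so attains its maximum.
\end{rema}

\begin{rema}[Almost sure consistency]
Under the conditions of Theorem~\ref{theo:oracle}, $\hat G\to G$ weakly almost surely. To see this, keep $h$ fixed in~\eqref{eq:pinsker} and write
\[
R=\frac{\nu h}2+\int q\log q-\frac1n\sum_{j=1}^n\log f_G(X_j).
\]
As $f_G$ is bounded and $J(G)<\infty$, the function $f_G\log f_G$ is integrable. By the strong law and Fubini's theorem, almost surely the average tends to $\int f_G\log f_G$, and $q(y)\to\bar q(y)=\EE[f_G(y+hU)]$ for almost every $y$. Fatou's lemma for $-q\log(h^dq)\ge0$, followed by Jensen's inequality, gives
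\[
\limsup_{n\to\infty}\int q\log q\le\int\bar q\log\bar q\le\int f_G\log f_G.
\]
By~\eqref{eq:8R}, almost surely $\limsup_n\rho(\hat G,G)^2\le4\nu h$ for every rational $h>0$. Hence $\rho(\hat G,G)\to0$ almost surely, and Proposition~\ref{prop:continuity} applies.
\end{rema}

\end{document}
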